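# Social Teaching in Cooperative Contextual Bandits: Logarithmically Many Observations per Link Given Enough Private Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how a leader's policy can travel along a chain of followers in a two-armed cooperative contextual bandit. Policies belong to a known class of VC dimension $d$, and contexts are i.i.d. from a common unknown distribution. Each follower sees the contexts and arms of one neighbor for $n$ rounds and does not use rewards. We give an algorithm under which every follower up to depth $D$ disagrees with the leader with probability $O(d\ln(nD)/n)$. It requires each agent to use $O(d\ln(nD))$ of its choices as signals, and to first collect a number of its own contexts that is quasi-polynomial in $nD$ for fixed $d$. For $d\ge2$ and $D\ge n$ we prove that this rate is optimal up to a constant in the worst case over classes. We derive a classification of policy classes and graph-dependent bounds on the number of leaders.**

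## I. Introduction

Groups that act under uncertainty often divide their labor: a few members explore, and the rest take over what these few have learned. Cooperative multiarmed bandit (MAB) problems give this division a precise form.

Kolla *et al.* [1] let a dominating set of leaders explore while their neighbors copy them. Landgren, Srivastava, and Leonard [2] allowed a follower to imitate another follower, so that one leader can serve a large part of the network, and they asked how leaders should then be selected. Later work obtained near-centralized regret using explicit messages [3, 4]. Long chains work in [2] because an arm can be copied exactly, so each link adds only a delay.

The situation changes when the best arm depends on a context. What the leader learns is now a policy, and a follower sees that policy only on the contexts its neighbor happens to meet. If the follower fits a policy to $n$ observations, it makes an error of order $d/n$, where $d$ is the Vapnik–Chervonenkis (VC) dimension of the policy class. Summing over $D$ links gives a bound of order $Dd/n$, which is empty beyond depth $n/d$.

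This degradation is studied as *iterated learning* [5] and as *model collapse* [6]. Chazelle and Wang [7] prevent it with logarithmically growing sample sizes for a finite set of hypotheses. For Gaussian chains their sample sizes grow slightly faster than linearly. Other positive results give later learners access to some genuine data [8, 9]. If the context distribution is known [10], or if all learners share one sample of contexts [11], they can agree on a finite list of policies and pass along an index. With strictly local information, however, only adjacent agents see any contexts in common.

In this paper we show that chains of exponential length are possible for every class of finite VC dimension, provided that agents *teach*, meaning that they devote a few choices to informing their followers. We assume two arms, a common unknown context distribution, and followers that do not use rewards. We count observations of a neighbor separately from an agent's own *private* contexts, which carry no information about the leader's policy. Our results are as follows.

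1. Error $O(d\ln(nD)/n)$ is achievable at every depth up to $D$, with $\exp(O(d^3\ln^5(nD)))$ private contexts per agent (Theorem 3). At the price of two more logarithmic factors in the error, $(nD)^{O(d)}$ private contexts suffice (Theorem 2).
2. For each $d\ge2$ there is a class on which every protocol has error $\Omega(\min\{1,d\ln D/n\})$, however many private contexts it uses (Theorem 1).
3. With unrestricted private contexts, the number of observations per link that a class needs for a small fixed error is bounded in $D$, of order $\ln D$, or infinite. We characterize the three cases (Corollary 1).

To our knowledge, no published bound that holds for every VC class and every unknown distribution is subpolynomial in $D$. Our bounds concern information, and the algorithm is not computationally efficient.

The main idea is to preserve a smoothed image of the policy. In the simplest version, this image is the expected result of $J\approx\ln(nD)$ further steps of ordinary copying. We show that it can be rebuilt to accuracy $2^{-J}$ from only $O(J)$ batches of observed contexts and a short checksum. The smoothing error is paid once, and only the exponentially small rebuilding error accumulates.

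Section II formulates the problem and proves the lower bound. Section III presents and analyzes the Teach-Partition algorithm. Section IV gives two illustrations, and Section V concludes.

## II. Background and Problem Formulation

### A. Cooperative Contextual MAB Problem with Local Observation

Consider $M$ agents on a connected undirected graph $\mathcal G$. In each round each agent receives a context from a countable set $\mathcal X$. Contexts are i.i.d. over agents and rounds, with unknown distribution $P$. The agent chooses an arm in $\{0,1\}$ and receives a reward in $[0,1]$ whose distribution depends on the context and the arm.

A policy is a map $\mathcal X\to\{0,1\}$. The agents know a class $\Pi$ of policies, which has VC dimension at most $d\ge1$ unless stated otherwise. We write $\|\cdot\|$ for the norm of $L^2(P)$, and
$$\rho(g,h)=P(g\ne h)=\|g-h\|^2$$
for the disagreement of two policies. Their expected rewards differ by at most $\rho(g,h)$.

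As in [2], the graph is partitioned into trees rooted at leaders, each follower watches one neighbor, and followers do not use rewards. It suffices to study one path of agents $0,1,\dots,D$, where agent $0$ is a leader holding a policy $\pi_0\in\Pi$. For $n\ge2$, an *$(n,m,D)$-protocol* has two phases.

(i) For $m$ rounds, every agent collects private contexts.

(ii) For $k=0,\dots,D-1$ in turn, agent $k+1$ observes the contexts $X_k\in\mathcal X^n$ and arms $Y_k\in\{0,1\}^n$ of agent $k$ during $n$ rounds. It then adopts a policy $\pi_{k+1}$.

The policy $\pi_k$ may be any randomized function of agent $k$'s private contexts and $(X_{k-1},Y_{k-1})$. The arms $Y_k$ may depend on the same data and on the contexts of $X_k$ received so far. The leader uses $\pi_0$ in place of an observation. Agents know $n,m,D$ and their own depth, and they share no randomness. The *error* of the protocol is
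$$\sup_{P,\ \pi_0\in\Pi}\ \max_{1\le k\le D}\ \mathbb E\,\rho(\pi_k,\pi_0).$$

For each finite tuple $S$ of contexts and each pattern that $\Pi$ realizes on $S$, fix one policy in $\Pi$ with that pattern. Let $\Pi_S$ be the set of these representatives, and let $[h]_S$ be the one that agrees with $h$ on $S$. For $h\in\Pi$ and $S\sim P^r$, Sauer's lemma and the standard bound for consistent learners [12] give
$$|\Pi_S|\le(r+1)^d,\qquad \mathbb E\,\rho([h]_S,h)=O\!\left(\frac{d\ln(r+1)}{r}\right).\tag{1}$$
By [13], there is also a policy $v(S,h|_S)$, not necessarily in $\Pi$, such that
$$\mathbb E\,\rho\big(v(S,h|_S),h\big)\le 2d/r.\tag{2}$$
Constants in $O(\cdot)$ are absolute unless stated otherwise.

### B. Lower Bound on the Error

A *decoder* with $B$ bits and $m$ contexts is a randomized map from a message $z\in\{0,1\}^B$ and $m$ samples from $P$ to a policy. Let $\mathrm{err}_z(P,\pi)$ be the expected disagreement of its output with $\pi$. We call $\Pi$ *describable* if, for every $\varepsilon>0$, some decoder satisfies $\min_z\mathrm{err}_z(P,\pi)\le\varepsilon$ for all $P$ and all $\pi\in\Pi$.

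We first construct a class that is not describable. For $\ell\ge1$, take the contexts $(t,u,\phi)$ with *level* $t\in\{1,\dots,\ell\}$, $u\in\{0,1\}^\ell$, and $\phi\in\{0,1\}$. For $a,b\in\{0,1\}^\ell$, put
$$u_t=(a_1,\dots,a_t,b_{t+1},\dots,b_\ell),\qquad s_t=\sum_{j\le t}a_jb_j \bmod 2 .$$
The policy $\pi_{a,b}$ equals $1$ exactly on the $\ell$ contexts $(t,u_t,s_t)$. Let $\mathcal H$ consist of all these policies, with disjoint sets of contexts for different $\ell$.

**Lemma 1.** *The class $\mathcal H$ has VC dimension at most $2$. For all $B$ and $m$ there is a finitely supported distribution on pairs $(P,\pi)$ with $\pi\in\mathcal H$ under which every decoder with $B$ bits and $m$ contexts satisfies $\mathbb E\min_z\mathrm{err}_z(P,\pi)\ge1/3$.*

*Proof.* Suppose two policies share positive contexts at levels $t<t'$. Then they have the same $a_{\le t'}$, $b_{>t}$, and $s_t$, so they share their positive contexts at all levels in between. Hence no three contexts are shattered.

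For a nonempty set $L$ of levels, let $P_{a,b,L}$ be the law of $(t,u_t,\phi)$, with $t$ uniform in $L$ and $\phi$ an independent fair bit. Write
$$\mathrm{err}_z(P_{a,b,L},\pi_{a,b})=(1-C_z)/2 .$$
We will find $\ell$ with the following property. For every random choice $\omega$ among finitely many decoders, some $L$ satisfies $\mathbb E\sum_z|C_z|\le1/3$, where $a,b$ are uniform and independent of $\omega$. This gives $\mathbb E\min_z\mathrm{err}_z\ge1/3$. Since there are finitely many triples $(a,b,L)$, the minimax theorem then proves the lemma. Our use of Ramsey's theorem to find $L$ follows [14].

The number $C_z$ is the expectation of $(2\hat\pi(x)-1)(-1)^{\phi+s_t}$, where $\hat\pi$ is the decoder's output and $x=(t,u_t,\phi)$ is a test context. Let $N=m+1$. Condition on the $N$ contexts having distinct levels that form the set $\tau=\{t_1<\dots<t_N\}$. The conditional expectation does not depend on $L$, and it has the form
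$$Z_\tau=W_\tau\,(-1)^{s_{t_1}},$$
where $|W_\tau|\le1$ and $W_\tau$ depends only on $z$, $\omega$, $a_{\le t_N}$, and $b_{>t_1}$. Moreover, $C_z$ is within $N^2/|L|$ of the average of $Z_\tau$ over the $N$-subsets of $L$. We view each $Z_\tau$ as a vector in $L^2(\omega,a,b)$.

Fix $\eta>0$, and take $q\ge3$ with $2^{-q/2}\le\eta$ and $4/(\ln q-1)\le\eta$. Color each set of $2N$ levels by the list of inner products $\langle Z_\tau,Z_{\tau'}\rangle$, rounded to multiples of $\eta$, over all $z$ and all splittings into two $N$-sets. The number of colors does not depend on $\ell$. For large $\ell$, Ramsey's theorem therefore gives a monochromatic $L$ of any prescribed size $|L|\ge2N+q$. Fix $z$. For disjoint $\tau,\tau'\subset L$, the inner product is then within $\eta$ of a number $c$ that depends only on how $\tau$ and $\tau'$ interleave.

Suppose first that $\tau$ lies entirely below $\tau'$. Choose them so that the interval $E=(t_N,t_1']$ contains at least $q$ levels. Fix $\omega$ and all coordinates of $a,b$ outside $E$. Then
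$$Z_\tau Z_{\tau'}=f(b_E)\,f'(a_E)\,(-1)^{a_E\cdot b_E},\qquad |f|,|f'|\le1 .$$
By Parseval's identity and Cauchy–Schwarz, its expectation has absolute value at most $2^{-q/2}$. Thus $|c|\le2\eta$ for this interleaving.

Next take two interleavings, with constants $c$ and $c'$, that differ by exchanging an element of $\tau$ with an adjacent element of $\tau'$. Fix the other elements, and let these two range over $q$ consecutive members of $L$. We obtain vectors $U_i,U'_j$ of norm at most one. Their inner product is within $\eta$ of $c$ when $i<j$, and within $\eta$ of $c'$ when $i>j$.

Hilbert's inequality [15] implies that the matrix with entries $1/(j-i)$ and zero diagonal has operator norm less than $4$. Hence
$$(|c-c'|-2\eta)\sum_{i<j}\frac1{j-i}\le\Big|\sum_{i\ne j}\frac{\langle U_i,U'_j\rangle}{j-i}\Big|\le4q .$$
The sum on the left is at least $q(\ln q-1)$, so $|c-c'|\le3\eta$.

Every interleaving is at most $N^2$ exchanges away from the separated one. Two independent uniform $N$-subsets of $L$ intersect with probability at most $N^2/|L|$. The average of the $Z_\tau$ therefore has squared norm at most
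$$(3N^2+3)\eta+N^2/|L| .$$
Taking $\eta$ small and $|L|$ large, in terms of $N$ and $B$ only, gives $\mathbb E\sum_z|C_z|\le1/3$. □

Thus a leader cannot in general send its policy as a message of bounded length. A chain must rely on the contexts that neighbors see in common, and these occasionally miss a part of the problem.

**Theorem 1.** *For every $d\ge2$ there is a class of VC dimension at most $d$ on which, for all $n,m,D$, every $(n,m,D)$-protocol has error at least*
$$\frac1{36}\min\Big\{1,\ \frac{d\ln D}{n}\Big\}.$$

*Proof.* Take $d'=\lfloor d/2\rfloor$ disjoint copies of the domain of $\mathcal H$ and one extra context $x_0$. A policy consists of one member of $\mathcal H$ on each copy and equals $0$ at $x_0$. This class has VC dimension at most $2d'$.

Draw $(P_i,\pi^i)$, $i=1,\dots,d'$, independently from the distribution of Lemma 1 for $n$ bits and $D(m+n)$ contexts. Let $\pi_0=(\pi^1,\dots,\pi^{d'})$. With $\varepsilon=\min\{1/2,\ d'\ln D/(2n)\}$, let $P$ give weight $\varepsilon/d'$ to each $P_i$ and weight $1-\varepsilon$ to $x_0$.

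Fix $i$. Each $X_k$ misses copy $i$ with probability $(1-\varepsilon/d')^n\ge1/D$, independently over $k$. With probability at least $1/2$, some $X_k$ with $k<D$ misses it. Condition on the first such $k$, on $X_k$, and on the pairs drawn for the other copies. These data are independent of $(P_i,\pi^i)$.

Agents $k+1,\dots,D$ now form a decoder whose message is $Y_k$ and which uses at most $D(m+n)$ fresh samples from $P_i$. By Lemma 1, the conditional expected disagreement of $\pi_D$ with $\pi^i$ under $P_i$ is at least $1/3$. Summing over $i$ gives $\mathbb E\rho(\pi_D,\pi_0)\ge\varepsilon/6$. The claim follows because $d'\ge d/3$. □

## III. Partition-Based Teaching

In this section we define the quantity that the chain preserves and show how a follower rebuilds it. We then state the algorithm and bound its error.

### A. Definitions and Notation

Put
$$\delta=\frac1{nD},\qquad J=\lceil2\log_2(nD)\rceil,\qquad r=\Big\lfloor\frac{n}{512J}\Big\rfloor,\qquad w=\delta\,16^{-J}.$$
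We assume $n\ge C_0dJ$ for a large absolute constant $C_0$, since otherwise our upper bounds are trivial.

A *copying rule* assigns to each $S\in\mathcal X^r$ and $h\in\Pi$ a countably supported measure on $\Pi$ of mass at most one, which depends on $h$ only through $h|_S$. The rule may depend on $P$. For a function $G$ on $\Pi$ with values in $\mathbb R$ or $L^2(P)$, let $T_SG(h)$ be the integral of $G$ against this measure. Let
$$Q=\mathbb E_{S\sim P^r}\,T_S .$$
For example, ordinary copying is the rule $T_SG(h)=G([h]_S)$.

Let $F$ assign to each $h\in\Pi$ a function on $\mathcal X$ with $|F(h)(x)|\le8^J$. The quantity to be preserved is
$$\Phi=Q^JF .$$
We write $\iota$ for the map $\iota(h)=h\in L^2(P)$. With ordinary copying and $F=\iota$, the function $\Phi(h)$ is the expected policy after $J$ copying steps starting from $h$.

### B. Rebuilding $\Phi$ from Observed Contexts

Split the first $256Jr\le n/2$ contexts observed on a link into batches $S_{jl}\in\mathcal X^r$, where $1\le j\le J$ and $1\le l\le256$. For each pattern $y$ of $\Pi$ on $S_{jl}$, let $\mathbb 1_{jly}$ be the indicator of the set of policies with that pattern. Define
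$$p_{jly}(h)=(Q^{j-1}\mathbb 1_{jly})(h).$$
This is the probability that $j-1$ copying steps lead from $h$ to a policy with pattern $y$ on $S_{jl}$. The vector $p(h)$ has at most $K=n(n+1)^d$ coordinates, all in $[0,1]$, and both agents know its index set.

The next lemma uses a fresh group of batches to correct the error left by the previous groups, as in sequential Monte Carlo [16].

**Lemma 2.** *There are functions $V_{jly}$ on $\mathcal X$, bounded by $16^J$, which depend on the batches but not on $h$, such that every fixed $h\in\Pi$ satisfies*
$$\mathbb E\,\Big\|\Phi(h)-\sum_{j,l,y}p_{jly}(h)V_{jly}\Big\|\le2^{-J}\le\delta^2.\tag{3}$$
*Moreover, for fixed $g,h\in\Pi$,*
$$\mathbb E\,|p(g)-p(h)|_1\le2n\,\rho(g,h),\qquad\|\Phi(g)-\Phi(h)\|\le2n\,8^J\rho(g,h).\tag{4}$$

*Proof.* Let $\hat Q_j=\frac1{256}\sum_lT_{S_{jl}}$ and $A_j=Q-\hat Q_j$. Telescoping gives
$$Q^J-A_1\cdots A_J=\sum_{j=1}^JQ^{j-1}\hat Q_j\,A_{j+1}\cdots A_J.\tag{5}$$
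The function $\frac1{256}T_{S_{jl}}A_{j+1}\cdots A_JF$ depends on a policy only through its pattern on $S_{jl}$. It therefore equals $\sum_y\mathbb 1_{jly}V_{jly}$ for suitable $V_{jly}$. Each $A_j$ at most doubles the supremum norm, so $|V_{jly}|\le16^J$. Applying (5) to $F$ shows that the difference in (3) equals $(A_1\cdots A_JF)(h)$.

Let $G=A_{j+1}\cdots A_JF$, which is independent of the batches $S_{jl}$, $1\le l\le 256$. Given $G$, the vector $A_jG(h)$ is an average of $256$ independent centered vectors. Hence, by Jensen's inequality,
$$\mathbb E\|A_jG(h)\|^2\le\frac1{256}\,\mathbb E\,\mathbb E_S\|T_SG(h)\|^2\le\frac1{256}\sup_{g\in\Pi}\mathbb E\|G(g)\|^2 .$$
Iterating gives $\mathbb E\|(A_1\cdots A_JF)(h)\|^2\le64^J/256^J=4^{-J}$, which proves (3).

The policies $g$ and $h$ differ on a random batch with probability at most $r\rho(g,h)$. For $j=1$, the coordinates $(p_{jly})_y$ depend on the policy only through its pattern on $S_{1l}$. For $j\ge2$, they depend on it only through its pattern on the batch in the outermost $Q$. In both cases they sum to at most one, so each pair $(j,l)$ contributes at most $2r\rho(g,h)$ to the first bound in (4). The same argument applied to $\Phi=Q(Q^{J-1}F)$ gives the second bound. □

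### C. Checksums and Estimation

The vector $p(h)$ is too long to transmit. The follower can, however, compute a list of possible values and recognize a correct one from a checksum. We combine the sketch of [17] with the argument of [18] for removing shared randomness.

**Lemma 3.** *For $0<\gamma<1/2$ there is a randomized encoding of vectors $p\in[0,1]^K$ in $O(\ln(K/(w\gamma)))$ bits, and a test that takes the encoding and a vector $p'\in[0,1]^K$, with the following property. For fixed $p,p'$, with probability at least $1-\gamma$, the test accepts if $|p-p'|_1\le w$ and rejects if $|p-p'|_1\ge2w$.*

*Proof.* Round all coordinates down to multiples of $w/(10K)$. The two cases become $|p-p'|_1\le1.2w$ and $|p-p'|_1\ge1.8w$.

Place independent Poisson processes of rate $1/w$ on $K$ copies of $[0,1]$, and record the parity of the total number of points lying below the coordinates. The parities of $p$ and $p'$ differ with probability $(1-e^{-2|p-p'|_1/w})/2$. Thus $O(\ln(1/\gamma))$ independent parities distinguish the cases with error at most $\gamma/2$.

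There are at most $(10K/w+1)^{2K}$ pairs of rounded vectors. By Hoeffding's inequality and a union bound, some fixed list of $O(K\ln(K/w)/\gamma^2)$ outcomes of this experiment has error frequency at most $\gamma$ on every pair. The sender picks a random entry of that list and sends its index together with the parities. □

Since $P$ is unknown, the agents must estimate the quantities above. Fix $\Lambda\ge2$. Consider functions of $P$ and of arguments known to the agent, each taking values in a known subinterval of $[-\Lambda,\Lambda]$. Such a function has *height* $0$ if it does not depend on $P$. It has height at most $H+1$ if it is one of the following:

- the expectation of a function of height at most $H$ over at most $\Lambda$ independent contexts;
- a $\Lambda$-Lipschitz function, in the maximum norm, of at most $\Lambda$ functions of height at most $H$. The outer function and the inner arguments may depend on the known arguments.

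**Lemma 4.** *For $H\ge1$ and $0<\eta<1$, a function of height at most $H$ can be estimated with mean absolute error at most $\eta$ from $(\Lambda/\eta)^{O(H^2)}$ private contexts, uniformly in $P$ and in its arguments.*

*Proof.* Recursively replace each expectation by an average over $R$ independent draws, and clip each estimate to its known interval. The worst mean error at height $H$ satisfies $\epsilon_0=0$ and $\epsilon_{H+1}\le\Lambda^2\epsilon_H+\Lambda/\sqrt R$. Hence $\epsilon_H\le(2\Lambda^2)^H/\sqrt R$. At most $(2\Lambda R)^H$ contexts are used. Take $R=\lceil(2\Lambda^2)^{2H}/\eta^2\rceil$. □

### D. Teach-Partition Algorithm

A *design* is a list of $O(dJ)$ pairs, each consisting of a copying rule and a map $F$ as in Section III-A. Write $\Phi_i$ for the map obtained from the $i$-th pair. The design has *bias* at most $\sigma$ if, for every $P$ and every $\pi\in\Pi$, there are $i$ and $g\in\Pi$ with $\|\Phi_i(g)-\pi\|\le\sigma$.

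The design has *height* at most $H$ if, for each pair, the quantities
$$p_{jly}(g),\qquad\|\Phi_i(g)-\pi\|^2,\qquad\Big\|\Phi_i(g)-\sum_{j,l,y}\hat p_{jly}V_{jly}\Big\|^2$$
have height at most $H$ with $\Lambda=2^{O(dJ)}$. Here $g,\pi\in\Pi$, the vector $\hat p\in[0,1]^K$, and the batches are known arguments.

By (1), we can choose $t=(nD)^{O(1)}$ so that, for $Z\sim P^t$ and every $h\in\Pi$,
$$\mathbb E\,\rho([h]_Z,h)\le\frac{\delta w}{8n}.\tag{6}$$
Each agent sets aside $t$ private contexts $Z$ and uses $\Pi_Z$ as its list of *candidates*. Every estimate below uses fresh private contexts. Vectors $p(g)$ are estimated to within $w/4$ in $\ell_1$, and distances to within $\delta$.

The Teach-Partition algorithm is as follows.

(i) The leader chooses an index $i$ and a candidate $g_0$ that minimize its estimate of $\|\Phi_i(g_0)-\pi_0\|$. All later steps use $\Phi=\Phi_i$.

(ii) Agent $k$ plays $\pi_k$ during its first $256Jr$ observed rounds, which supply the batches. It then uses its arms to spell out $i$ and the checksum of its estimate of $p(g_k)$, with $\gamma=\delta/(t+1)^d$. Afterwards it returns to $\pi_k$.

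(iii) Agent $k+1$ estimates $p(g)$ for each of its candidates $g$. Let $\hat p$ be the first estimate that passes the test, or zero if none does, and let $f=\sum\hat p_{jly}V_{jly}$.

(iv) Agent $k+1$ chooses a candidate $g_{k+1}$ minimizing its estimate of $\|\Phi(g_{k+1})-f\|$. It adopts a candidate $\pi_{k+1}$ minimizing its estimate of $\|\Phi(g_{k+1})-\pi_{k+1}\|$.

Step (ii) takes $O(dJ)$ signaling rounds, which is at most $n/2$ when $C_0$ is large. The signal does not depend on the observer, so one signal serves all children in a tree.

### E. Error of Teach-Partition

**Proposition 1.** *For a design with bias at most $\sigma$ and height at most $H\ge1$, Teach-Partition has error $O(\sigma^2+1/n)$ with $m=2^{O(dJH^2)}$ private contexts.*

*Proof.* Each agent makes $2^{O(dJ)}$ scalar estimates, each to accuracy $2^{-O(dJ)}$. By Lemma 4 and Markov's inequality, the stated $m$ makes them all accurate with probability at least $1-\delta$.

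Consider the link from $k$ to $k+1$, and condition on $i$ and $g_k$. The batches and the follower's sample $Z$ are still fresh. Let $g^*=[g_k]_Z$. By (3), (4), (6), and Markov's inequality, each of the following fails with probability at most $\delta$:
$$\Big\|\Phi(g_k)-\sum p_{jly}(g_k)V_{jly}\Big\|\le\delta,\qquad|p(g^*)-p(g_k)|_1\le w/4,$$
$$\|\Phi(g^*)-\Phi(g_k)\|\le\delta,\qquad\|[\pi_0]_Z-\pi_0\|\le\delta .$$
With probability at least $1-\delta$, no checksum test errs.

Assume that all these events occur. The follower's estimate of $p(g^*)$ is within $3w/4$ of the encoded vector, so some candidate passes. Any estimate that passes is within $2w$ of the encoded vector, and hence within $3w$ of $p(g_k)$. Therefore
$$\|f-\Phi(g_k)\|\le3w\,16^J+\delta=4\delta .$$
It follows that $\|\Phi(g^*)-f\|\le5\delta$, and step (iv) gives $\|\Phi(g_{k+1})-f\|\le7\delta$. Thus
$$\|\Phi(g_{k+1})-\Phi(g_k)\|\le11\delta.\tag{7}$$

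For the leader, take the pair $(i,g)$ from the definition of bias and replace $g$ by its representative among the leader's candidates. By (4) and (6), step (i) then gives $\|\Phi(g_0)-\pi_0\|\le\sigma+3\delta$ with probability $1-O(\delta)$.

A union bound over the links shows that, with probability $1-O(D\delta)=1-O(1/n)$, every $k\le D$ satisfies
$$\|\Phi(g_k)-\pi_0\|\le\sigma+14/n .$$
Since $[\pi_0]_Z$ is a candidate, step (iv) gives $\|\pi_k-\Phi(g_k)\|\le\|\pi_0-\Phi(g_k)\|+3\delta$. On this event $\rho(\pi_k,\pi_0)\le(2\sigma+31/n)^2$, and off it $\rho\le1$. □

The simplest design already makes the cost of depth polylogarithmic.

**Theorem 2.** *For every class of VC dimension at most $d$ and all $n\ge2$, $D\ge1$, there is an $(n,m,D)$-protocol with $m=(nD)^{O(d)}$ and error*
$$O\!\left(\frac{d\,\ln^2(nD)\,\ln n}{n}\right).$$

*Proof.* Use ordinary copying and $F=\iota$. Then $\Phi(h)=\mathbb E\,h_J$, where $h_0=h$ and $h_{j}=[h_{j-1}]_{S_j}$ for independent batches $S_j$. Jensen's inequality, the triangle inequality for $\rho$, and (1) give
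$$\|\Phi(h)-h\|^2\le\mathbb E\,\rho(h_J,h)=O\big(Jd\ln(r+1)/r\big).$$

A product of at most $J$ operators $Q$ and $T_{S_{jl}}$, applied to a known function, is a single expectation of a known function over at most $n$ contexts. Each $V_{jly}(x)$ is a linear combination of $2^{O(J)}$ such products. The design therefore has height $O(1)$, and Proposition 1 applies. □

The bias of this design grows with $J$. To remove the growth we use a self-adjoint copying rule, based on the posterior sampling of [5], and replace $Q^J$ by a polynomial in $Q$ that is flat near $1$. This controls the bias on average over a prior. A reweighting in the spirit of boosting [19] then covers every policy.

**Theorem 3.** *There is an absolute constant $C$ such that, for every class $\Pi$ of VC dimension at most $d$ and all $n\ge2$, $D\ge1$, some $(n,m,D)$-protocol with $m=\exp(O(d^3\ln^5(nD)))$ has error at most*
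$$C\,\frac{d\ln(nD)}{n}.$$
*Every agent adopts a policy in $\Pi$ and thereafter departs from it in only $O(d\ln(nD))$ rounds.*

*Proof.* Let $\alpha=2d/r=O(dJ/n)$. By Proposition 1, it suffices to construct a design with bias at most $4\sqrt\alpha$ and height $O(dJ^2)$.

*A prior.* Let $\nu_0$ be the law of a uniformly chosen member of $\Pi_Z$, where $Z\sim P^t$. By (6), every $\pi\in\Pi$ satisfies $\rho([\pi]_Z,\pi)\le\alpha$ with probability at least $1/2$. Hence
$$\nu_0\{g:\rho(g,\pi)\le\alpha\}\ge\beta:=\frac1{2(t+1)^d}.\tag{8}$$

*A self-adjoint rule.* Put $\zeta=\alpha\beta/(r+1)^d$. Let $\nu$ be a measure with $\nu\le\nu_0$, and write $|\nu|$ for its mass. A batch $S$ divides $\Pi$ into cells according to the pattern on $S$. For $h$ in the cell $c$, define
$$T_SG(h)=\frac{\int_cG\,d\nu}{\nu(c)+\zeta}.$$
On $L^2(\nu;L^2(P))$, this is a conditional expectation multiplied by a factor in $[0,1]$ that is constant on each cell. Thus $T_S$ and $Q$ are self-adjoint with spectrum in $[0,1]$.

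For a cell of positive mass,
$$\int_c\|g\|^2d\nu-\frac{\|\int_cg\,d\nu\|^2}{\nu(c)+\zeta}\le\int_c\|g\|^2d\nu-\frac{\|\int_cg\,d\nu\|^2}{\nu(c)}+\zeta=\min_{v\in L^2(P)}\int_c\|g-v\|^2d\nu+\zeta .$$
Take $v$ from (2), sum over the at most $(r+1)^d$ cells, and average over $S$. This gives
$$\langle\iota,(I-Q)\iota\rangle\le\alpha|\nu|+\alpha\beta.\tag{9}$$

*A flat polynomial.* Define
$$\psi(\lambda)=\sum_{l=J}^{2J}\binom{2J}{l}\lambda^l(1-\lambda)^{2J-l}=\lambda^J\chi(\lambda),$$
and put $F=\chi(Q)\iota$, so that $\Phi=\psi(Q)\iota$. In the supremum norm, $Q$ has norm at most $1$ and $I-Q$ has norm at most $2$. Therefore $|F|\le4^J2^J=8^J$, as required.

For $\lambda\in[0,1]$, the number $1-\psi(\lambda)$ is the probability that a binomial variable with parameters $2J$ and $1-\lambda$ exceeds $J$. Markov's inequality gives $(1-\psi(\lambda))^2\le1-\psi(\lambda)\le2(1-\lambda)$. The spectral theorem and (9) now yield
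$$\int\|\Phi(g)-g\|^2\,d\nu(g)\le2\alpha|\nu|+2\alpha\beta.\tag{10}$$
This bound contains no extra factor of $J$.

*Reweighting.* Given $\nu_i$, let $\Phi_i$ be the map just constructed from it, and set
$$\nu_{i+1}(g)=\nu_i(g)\,\min\Big\{1,\ \frac{\|\Phi_i(g)-g\|^2}{8\alpha}\Big\}.$$
By (10), $|\nu_{i+1}|\le(|\nu_i|+\beta)/4$, so $|\nu_i|\le4^{-i}+\beta/3$. With $i^*=\lceil\log_4(2/\beta)\rceil=O(dJ)$, we have $|\nu_{i^*}|<\beta$. The design consists of the pairs with $0\le i<i^*$.

Fix $\pi\in\Pi$. By (8), some $g$ with $\rho(g,\pi)\le\alpha$ must have lost weight at some step $i<i^*$. For this $g$ and $i$,
$$\|\Phi_i(g)-\pi\|\le\sqrt{8\alpha}+\sqrt\alpha\le4\sqrt\alpha .$$

*Height.* An integral against $\nu_i$ is an expectation over $Z$ of an average over $\Pi_Z$, weighted by the product of the first $i$ reweighting factors. Every denominator is at least $\zeta=2^{-O(dJ)}$. All values, coefficients, and numbers of terms are $2^{O(dJ)}$.

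One application of $T_S$ or $Q$ therefore adds $O(1)$ to the larger of the heights of its input and of the weight. One reweighting step adds $O(J)$, and forming $p_{jly}$ or $V_{jly}$ adds another $O(J)$. The total height is $O(i^*J)=O(dJ^2)$. □

For $d\ge2$ and $D\ge n$, Theorems 1 and 3 show that, with unrestricted private contexts, the optimal error in the worst case over classes is $\Theta(\min\{1,d\ln D/n\})$.

### F. Policy Classes and Leader Selection

Let $n^*(\varepsilon,D)$ be the least $n$ for which some $(n,m,D)$-protocol, with any finite $m$, has error at most $\varepsilon$ on $\Pi$.

**Corollary 1.** *Every class $\Pi$ of two-armed policies on a countable set falls under exactly one of the following cases, and all three occur.*

*(i) $\Pi$ has finite VC dimension and is describable. Then $n^*(\varepsilon,D)$ is bounded in $D$ for every $\varepsilon>0$.*

*(ii) $\Pi$ has finite VC dimension and is not describable. Then $n^*(\varepsilon,D)=\Theta(\ln D)$ as $D\to\infty$ for every sufficiently small $\varepsilon$, with constants depending on $\Pi$ and $\varepsilon$.*

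*(iii) $\Pi$ has infinite VC dimension. Then $n^*(\varepsilon,D)=\infty$ for every $\varepsilon<1/2$.*

*Proof.* In case (i), take a decoder with accuracy $\varepsilon/2$. The leader estimates the error of each message by running the decoder on its private contexts, and it selects the best one. Every follower forwards this message and decodes it from its own private contexts. Finite classes belong to this case.

In case (ii), the upper bound follows from Theorem 3. For the lower bound, let $\varepsilon_0$ be an accuracy that no decoder attains. Suppose a protocol with $n\le\log_2D$ has error at most $\varepsilon\le\varepsilon_0/4$. Fix a context $x_0$. Given $P$ and $\pi_0$, run the protocol on the equal mixture of $P$ and the point mass at $x_0$.

With probability at least $1/2$, some $X_k$ consists only of copies of $x_0$. Let $k$ be the first such index. Conditional on some value of $(k,Y_k)$, the expected disagreement of $\pi_D$ with $\pi_0$ is at most $2\varepsilon$ under the mixture, and so at most $4\varepsilon$ under $P$. A decoder that receives $(k,Y_k)$ can simulate agents $k+1,\dots,D$ from samples of $P$. This contradicts the choice of $\varepsilon_0$. By Lemma 1, $\mathcal H$ belongs to this case.

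In case (iii), let $P$ be uniform on a shattered set of $s$ contexts, and give $\pi_0$ independent uniform values on this set. The contexts are independent of $\pi_0$, so agent $1$ obtains at most $n$ bits of information about these values. By Pinsker's inequality its error is at least $1/2-O(\sqrt{n/s})$. Let $s\to\infty$. □

Let $\operatorname{dom}(\mathcal G,x)$ be the smallest size of a set that is within distance $x$ of every agent. We measure regret against the best policy in $\Pi$.

**Corollary 2.** *(a) Suppose every agent is within distance $D$ of a leader. Suppose also that by round $T_0$ each leader holds a policy in $\Pi$ with expected regret at most $\varepsilon_0$ per round. With $m$ and $C$ as in Theorem 3, Teach-Partition on shortest-path trees has expected group regret over $T$ rounds at most*
$$M\big(T_0+m+n(D+1)\big)+MT\Big(\varepsilon_0+C\,\frac{d\ln(nD)}n\Big).$$

*(b) Let $d\ge2$ and $0<\varepsilon<1/36$. In the model of Section II-A with unrestricted $m$, let $L^*$ be the least number of leaders that allows error at most $\varepsilon$ at every follower, for every class of VC dimension at most $d$. Then*
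$$\operatorname{dom}\big(\mathcal G,\ e^{36n\varepsilon/d}\big)\ \le\ L^*\ \le\ \operatorname{dom}\big(\mathcal G,\ e^{n\varepsilon/(Cd)}/n\big).$$

*Proof.* For (a), charge one unit of regret to each agent in each round until the protocol ends. After that, a follower's expected regret per round exceeds its leader's by at most $\mathbb E\rho(\pi_k,\pi_0)$, which Theorem 3 bounds. For (b), Theorem 1 rules out any follower at depth greater than $e^{36n\varepsilon/d}$, and Theorem 3 permits every depth up to $e^{n\varepsilon/(Cd)}/n$. □

## IV. Illustrations

**Example 1** (***Thresholds***). Let $\Pi$ consist of the policies $\mathbb 1\{x\le\theta\}$ on the rationals. These policies are nested, so the disagreement of two of them is the difference between their probabilities of choosing arm $1$. The leader can round this probability and send it. Each follower then selects the threshold whose empirical probability is closest. Thus thresholds belong to case (i) of Corollary 1. Lemma 1 shows that no such description is available in general, already at VC dimension two.

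**Example 2** (***Path Graph***). On a path with $M$ agents, $\operatorname{dom}(\mathcal G,D)=\lceil M/(2D+1)\rceil$ for integer $D$. If followers must be adjacent to leaders, as in [1], about $M/3$ leaders are needed. Adding up the error of each link guarantees error $\varepsilon$ with $O(1+Md/(n\varepsilon))$ leaders. Given the private contexts of Theorem 3, a single leader suffices with $n=O((d/\varepsilon)\ln(Md/\varepsilon))$ observations per link. For $d\ge2$ and $\varepsilon<1/36$, Theorem 1 shows that a single leader requires $n\ge(d/(36\varepsilon))\ln\lfloor M/2\rfloor$ in the worst case.

## V. Final Remarks

We showed that, in two-armed contextual bandits with a common context distribution and enough private contexts, every policy class of finite VC dimension can be passed along a chain at a cost logarithmic in its length. For $d\ge2$ and $D\ge n$ we determined the optimal worst-case error up to a constant. The result bounds the number of leaders that a graph needs in terms of its distance domination numbers.

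The main open question is how many private contexts are necessary. Our protocols use a number that is at least polynomial in $D$, and we do not know whether a number polynomial in $d$, $1/\varepsilon$, and $\ln D$ can suffice for every class. A logarithmic gap remains when $D$ is much smaller than $n$. Our lower bound does not cover followers that use their own rewards or watch several neighbors. Efficient algorithms for particular classes, and agents with different context distributions, are further natural directions.
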